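# The Iteration Complexity of Descent Decomposition Methods for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition methods train a support vector machine (SVM) by changing a few dual variables at a time, staying feasible and never increasing the objective. Consider $n$ examples, penalty $C$, objective accuracy $\epsilon$, and a positive semidefinite kernel matrix with diagonal at most one. The known worst-case iteration bounds have leading term $n\kappa$, where $\kappa=nC^2/\epsilon$. We give a randomized method that changes two variables per iteration, keeps the equality constraint and the bounds, and needs $n+n\sqrt\kappa$ iterations in expectation, up to logarithmic factors. It works in exact real arithmetic and stores $n+n\kappa^{1/4}$ numbers, up to such factors. For $C\ge2$, $\kappa\ge1024$, $n$ divisible by four and a worst-case starting point, we show that every descent method with working sets of size $q\le n/4$ needs $\Omega(n\sqrt\kappa/q)$ iterations. If it solves its subproblems exactly, it needs $\Omega(n\kappa/q)$, however the working sets are selected.

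## 1 Introduction

Training a support vector machine on $n\ge2$ examples with labels $a_i\in\{1,-1\}$ amounts to solving

$$\min\ f(x)=\tfrac12x^TQx-e^Tx,\qquad x\in\Omega\equiv\{x\mid a^Tx=0,\ 0\le x_i\le C,\ i=1,\dots,n\}.\tag{1.1}$$

Here $e=(1,\dots,1)^T$, $0<C<\infty$, and $Q$ is positive semidefinite. We assume $Q_{ii}\le1$, which holds for the Gaussian kernel and can always be arranged by scaling. Fix a solution $x^*$ and an accuracy $\epsilon>0$, and write

$$\Delta(x)\equiv f(x)-f(x^*),\quad \kappa\equiv nC^2/\epsilon,\quad \bar\Delta\equiv nC+n^2C^2,\quad \Lambda\equiv\ln(2n+\bar\Delta/\epsilon).$$

Then $\Delta(x)\le\bar\Delta$ on $\Omega$. The symbol $\tilde O$ hides powers of $\Lambda$.

Since $Q$ is often too large to store, the methods of Osuna et al. [1997], Joachims [1998] and Platt [1998] modify only a small working set of variables in each iteration. Updating the gradient then takes only a few columns of $Q$. We call $x_0,x_1,\ldots\in\Omega$ a *descent decomposition sequence of size $q$* if consecutive points differ in at most $q$ components and $f(x_{k+1})\le f(x_k)$. It is *exact* if each $x_{k+1}$ minimizes $f$ over the points of $\Omega$ that agree with $x_k$ outside the working set. The equality constraint makes $q=2$ the smallest useful size.

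Chang, Hsu and Lin [2000] proved convergence for one such method. Their key lemma says that some feasible direction with two nonzero components achieves a fraction $1/n^2$ of the best linearized decrease. Lin [2001] then analyzed the selection rule of Joachims. Hush and Scovel [2003] and List and Simon [2007] developed the key lemma into the theory of rate certifying working sets, which gives $\Delta\le\epsilon$ after $\tilde O(n+n\kappa)$ iterations. Later analyses of greedy and random pairs [Beck, 2014; Necoara and Patrascu, 2014; Ramesh et al., 2023] also give bounds proportional to $1/\epsilon$ or to a condition number. Longer steps and conjugate directions have been tried with good numerical results [Glasmachers, 2013; Torres-Barrán et al., 2020], but we know of no better worst-case order for them.

Chang, Hsu and Lin left the rate of convergence as a question. Their framework has a feature that implementations rarely use: the next iterate may be a projected gradient point, and need not solve the subproblem. This suggests asking how fast any descent decomposition method can be, and whether exact solution helps. We answer both questions up to logarithmic factors.

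- A randomized method with $q=2$ reaches $\Delta\le\epsilon$ from any feasible point in $\tilde O(n+n\sqrt\kappa)$ expected iterations, with storage $\tilde O(n+n\kappa^{1/4})$ (Theorem 3.5).
- Let $4\mid n$, $C\ge2$, $\kappa\ge1024$ and $q\le n/4$. For a suitable instance and starting point, every descent sequence needs $n\sqrt\kappa/(256q)$ iterations, and every exact one needs $n\kappa/(256q)$ (Theorem 4.1).

Thus no selection rule improves the leading term of the classical bound while the subproblems are solved exactly. Overshooting their solutions replaces $\kappa$ by $\sqrt\kappa$, which is the most that can be gained.

Rates of order $1/\sqrt\epsilon$ are known outside this class. Examples are accelerated coordinate methods for unconstrained or separably constrained problems [Lee and Sidford, 2013; Fercoq and Richtárik, 2015] and saddle point methods [Jin et al., 2017]. These extrapolate, and do not produce descent decomposition sequences. We do not claim a better running time than theirs. Over-relaxation accelerates consistently ordered linear systems [Young, 1954], while the general bounds for random orderings remain linear in the condition number [Oswald and Zhou, 2015]. Mangasarian and Musicant [1999] applied it to SVM after removing the equality constraint.

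The equality constraint is the main obstacle here. Acceleration needs a family of directions that spans the way to $x^*$, so one good pair does not suffice, and a vertex of $\Omega$ can have order $n^2$ edges. We show that a random graph of pairs, of suitable density, represents $x^*-x$ exactly by feasible two-variable moves. Sparse graphs suffice when $x^*-x$ is long, and greedy steps are fast when it is short.

Section 2 describes the algorithm and analyzes the choice of pairs. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 treats other formulations, and Section 6 concludes.

## 2 An Over-relaxed Algorithm

We assume exact real arithmetic and access to uniform random numbers. We first describe an inner procedure, which moves along given directions one at a time.

Its input is a point $x\in\Omega$, numbers $\delta,R>0$, and an integer $\nu\ge1$. It also receives at most $\nu$ directions $w_i$ with bounded intervals $[l_i,u_i]\ni0$, such that $x+\sum_iy_iw_i\in\Omega$ whenever $l\le y\le u$. Put $\varphi(y)\equiv f(x+\sum_iy_iw_i)$. Let $M$ be the least positive integer with

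$$M\ge84\nu\ln N+8,\qquad\text{where }N\equiv\big\lceil50M+32R\sqrt{M/\delta}\,\big\rceil,\tag{2.1}$$

and let $\eta\equiv M/(16N)$. Since $N\le83M(1+R/\sqrt\delta)$, we have $M=O(\nu\ln(2\nu+R^2/\delta))$.

**Step 1:** If $w_i^TQw_i=0$, then $Qw_i=0$, so $y_i$ enters $\varphi$ only through a linear term. Move each such variable to a minimizing end of its interval, and remove it. Replace each remaining $y_i$ by $(w_i^TQw_i)^{1/2}y_i$, so that the Hessian has unit diagonal. Add decoupled variables with $l_i=u_i=0$ until there are exactly $\nu$. Finally divide $y,l,u,R$ by $(\delta/8\nu)^{1/2}$ and $\varphi,\delta$ by $\delta/8\nu$. From now on $\delta=8\nu$, while the Hessian and $R^2/\delta$ are unchanged.

Let $g\equiv\nabla\varphi(y)$, and let $r_i$ be the distance from $y_i$ to its bound in the direction $-g_i$. Call $i$ *urgent* if $g_i\ne0$ and $|g_i|\min\{|g_i|,r_i\}>1$. Define a partial gradient by

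$$h(y)_i\equiv\begin{cases}g_i&\text{if }l_i\le y_i-2g_i\le u_i,\\0&\text{otherwise.}\end{cases}$$

Write $K(s)\equiv\|s\|_\infty$. Set $k=0$, $y^0=0$ and $F=\emptyset$. Draw $s^0$ uniformly from $[-1,1]^\nu$. Let $\xi_0,\dots,\xi_{N-1}$ be independent exponential variables with mean one, each drawn when needed.

**Step 2:** Stop if $k=N$ or $\varphi(y^k)\le\varphi(0)-2^{-16}\delta$.

**Step 3:** If some index is urgent, let $i$ be the smallest one, and set $t_k=0$ and $s^{k+1}=s^k$. Otherwise let $h=h(y^k)$, and stop if $h=0$. Let $t_k$ be the largest solution of

$$K(s^k+t_kh)=\xi_k+\min_{t\ge0}K(s^k+th),\tag{2.2}$$

and set $s^{k+1}=s^k+t_kh$. Among the indices with $|s_i^{k+1}|=K(s^{k+1})$, let $i$ be the first that maximizes $\operatorname{sign}(s_i^{k+1})h_i$.

**Step 4:** If no index is urgent and $i\in F$, take the *long step* $y_i\leftarrow y_i-(2-\eta)g_i$. Otherwise take a *short step*: draw $\alpha$ uniformly from $[1/2,1]$ and replace $y_i$ by the projection of $y_i-\alpha g_i$ on $[l_i,u_i]$. After a short step, put $i$ in $F$ if $l_i<y_i<u_i$, and remove it otherwise. Call the result $y^{k+1}$, increase $k$, and go to Step 2.

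The vector $s^k$ accumulates past gradients, and it is used only to select the next index. The number of moves is at most the *budget*

$$\nu+N=O\Big(\big(\nu+R\sqrt{\nu/\delta}\big)\ln(2\nu+R^2/\delta)\Big).\tag{2.3}$$

We now return to (1.1). Let $\mathbf 1_i$ be the $i$th unit vector, and define

$$w_{ij}\equiv a_i\mathbf 1_i-a_j\mathbf 1_j,\qquad J(x,w)\equiv\{t\mid x+tw\in\Omega\},$$

$$\lambda\equiv8\ln(22n),\qquad S_\delta\equiv n^{3/4}(\delta/C^2)^{1/4}.$$

Note that $w_{ij}^TQw_{ij}\le4$. A *level* is a number $\delta=2^j\epsilon\le\bar\Delta$ with $j\ge0$ an integer. The algorithm has the following *operations*.

**Greedy operation.** Maximize $-t\nabla f(x)^Tw_{ij}-2t^2$ over $i\ne j$ and $t\in J(x,w_{ij})$, and move to $x+tw_{ij}$. The budget is one.

**Graph operation $(\delta,p)$.** There is one for each level $\delta$ and each power of two $p$ with $1/n\le p\le\min\{1,2\lambda/S_\delta\}$. Draw a graph $G$ on $\{1,\dots,n\}$ containing each edge independently with probability $p$. Abandon the operation as soon as a degree exceeds $2np$. Otherwise run the procedure with one direction $w_{ij}$ for each edge, the intervals $J(x,w_{ij})/(2np)$, and the parameters

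$$\nu=\lceil n^2p\rceil,\qquad R=\frac{2\lambda C}{np^2},\qquad \delta'=\frac{\delta}{4np}\ \text{ in place of }\delta.\tag{2.4}$$

This input is valid, because the change in $x_i$ is a sum of at most $2np$ terms, each in $[-x_i,C-x_i]/(2np)$.

**The algorithm.** In each round, draw an operation independently, with probability inversely proportional to its budget, and apply it to the current point. Each move along a direction $w_{ij}$ counts as one iteration.

To analyze the selection of pairs, fix a non-optimal $x$, and put $d\equiv x^*-x$ and $\sigma\equiv\|d\|_1/2$. Call $i$ a *source* if $a_id_i>0$ and a *sink* if $a_id_i<0$. The *mass* of an index set $A$ is $\mu(A)\equiv\sum_{i\in A}|d_i|$. Since $a^Td=0$, the sources and the sinks both have mass $\sigma$. A *flow* is a family $z_{ij}\ge0$, indexed by sources $i$ and sinks $j$, with $\sum_jz_{ij}=|d_i|$ and $\sum_iz_{ij}=|d_j|$. Every flow satisfies

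$$d=\sum z_{ij}w_{ij},\qquad\sum z_{ij}=\sigma,\qquad z_{ij}\in J(x,w_{ij}).\tag{2.5}$$

The first lemma is a form of the usual rate certifying argument.

**Lemma 2.1** *The greedy operation decreases $f$ by at least $\min\{\Delta(x)^2/(32\sigma^2),\ \Delta(x)/(4n)\}$.*

**Proof.** The decrease is at least the maximum $\gamma$ computed by the operation. Repeatedly exhausting a source or a sink gives a flow with at most $n$ positive entries. Put $v_{ij}=-\nabla f(x)^Tw_{ij}$. If $v_{ij}>0$, the choice $t=\min\{z_{ij},v_{ij}/4\}$ shows that $\gamma\ge tv_{ij}/2$. Hence $z_{ij}v_{ij}\le2\gamma$ or $v_{ij}\le\sqrt{8\gamma}$. By convexity,

$$\Delta(x)\le\sum z_{ij}v_{ij}\le2n\gamma+\sigma\sqrt{8\gamma}.$$

One of the last two terms is at least $\Delta(x)/2$. □

The second lemma is a weighted version of the argument of Erdős and Rényi [1964] for perfect matchings.

**Lemma 2.2** *Let $S\equiv\sigma/C$, and suppose that $p=1$ or $pS\ge\lambda$. With probability at least $5/7$, all degrees of $G$ are at most $2np$ and some flow is supported on $G$.*

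**Proof.** The case $p=1$ is immediate, so let $pS\ge\lambda$. Since $S\le n/2$, Chernoff's bound shows that some degree exceeds $2np$ with probability at most $n\exp(-np/3)\le n\exp(-2\lambda/3)<1/7$.

For a set $A$ of sources, or of sinks, let $\Gamma(A)$ be its set of neighbors on the opposite side. By the supply–demand theorem [Gale, 1957], $G$ supports a flow if and only if $\mu(\Gamma(A))\ge\mu(A)$ for every set $A$ of sources. We claim that if this fails, then some nonempty $A$ on one of the two sides satisfies

$$\mu(\Gamma(A))/C\le\min\{|A|,\ S/2\}.\tag{2.6}$$

Indeed, let $\mu(\Gamma(A))<\mu(A)$. If $\mu(\Gamma(A))\le\sigma/2$, then $A$ satisfies (2.6). Otherwise $\mu(A)>\sigma/2$. The set $A'$ of sinks outside $\Gamma(A)$ then has $\mu(\Gamma(A'))\le\sigma-\mu(A)<\min\{\mu(A'),\sigma/2\}$, so $A'$ satisfies (2.6).

Fix $A$ with $|A|=k$. The left side of (2.6) is $W=\sum_j(|d_j|/C)I_j$, where the $I_j$ are independent copies of an indicator $I$ with $\Pr(I=0)\le\exp(-pk)$. The coefficients lie in $[0,1]$ and sum to $S$. Markov's and Jensen's inequalities give, for $\theta>0$,

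$$\Pr(W\le\min\{k,S/2\})\le\exp(\theta\min\{k,S/2\})\,\big(\mathbb E\exp(-\theta I)\big)^S.$$

If $pk\ge4$, take $\theta=pk$. The right side is at most $\exp(pkS/2)(2\exp(-pk))^S\le\exp(-pkS/4)$. If $pk<4$, take $\theta=1$. Then $\Pr(I=1)\ge pk/5$, so $\mathbb E\exp(-I)\le\exp(-pk/8)$, and the right side is at most $\exp(k-pkS/8)$.

In both cases the bound is at most $(8n)^{-k}$. There are at most $n^k$ sets of size $k$, and $\sum_{k\ge1}8^{-k}=1/7$. □

## 3 The Convergence Proof

We first analyze the procedure. If it makes little progress, the accumulated gradient $s^k$ must become large. A volume argument will show that this is unlikely.

The rule (2.2) is the event rule of the bouncy particle sampler [Peters and de With, 2012; Bouchard-Côté et al., 2018]. The next lemma is the computation behind the invariance of that sampler. Over-relaxation was used for sampling by Adler [1981].

For fixed $h$, let $D(s)$ be the right derivative of $t\mapsto K(s+th)$ at zero, and let $D_+,D_-\ge0$ be its positive and negative parts. For almost every $s$, a unique index $i$ has $|s_i|=K(s)$, and $D(s)=\operatorname{sign}(s_i)h_i$. Put $\pi(s)\equiv\exp(-K(s))$. Densities below may have total mass less than one.

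**Lemma 3.1** *Let $h\ne0$, let $s$ have density $\psi$, and let $s'=s+th$ be obtained from (2.2) with an independent exponential variable $\xi$.*

*(a) If $\psi\le cD_-\pi$, then $s'$ has density at most $cD_+\pi$.*

*(b) If $\psi\le c\pi$, then on the event $t\le\tau$, $s'$ has density at most $c\tau D_+\pi$.*

**Proof.** The function $K$ is convex and coercive along the line, so $t$ is determined by $\int_0^tD_+(s+vh)\,dv=\xi$. Define $I_\pm(t)\equiv\int_0^tD_\pm(s'-vh)\,dv$. The change of variables $(s,t)\mapsto(s',t)$ shows that $s'$ has density

$$D_+(s')\int_0^\infty\psi(s'-th)\exp(-I_+(t))\,dt.$$

Since $K(s')-K(s'-th)=I_+(t)-I_-(t)$, we have

$$\pi(s'-th)\exp(-I_+(t))=\pi(s')\exp(-I_-(t)).$$

In case (a), the integrand is at most $c\pi(s')I_-'(t)\exp(-I_-(t))$, whose integral is at most $c\pi(s')$. In case (b), it is at most $c\pi(s')$, and we integrate over $[0,\tau]$. □

For $0\le k<N$, let $E_k$ be the event that the procedure computes $s^{k+1}$ and that

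- $\|y^j\|_\infty\le N$ and $t_j\le N^2$ for all $j\le k$;
- at most $3\nu$ of the steps $0,\dots,k-1$ are short;
- $K(s^{k+1})>M$.

**Lemma 3.2** $\Pr(E_k)\le3N^{17\nu+2}\exp(-M/4)$.

**Proof.** If $i\notin F$, then $y_i\in\{l_i,0,u_i\}$. Describe variable $i$ by a point in the disjoint union of two spaces: this finite set with counting measure when $i\notin F$, and $[-N,N]$ with Lebesgue measure when $i\in F$. The union has measure at most $3N$. We take densities of $(F,y,s)$ with respect to the product of these $\nu$ measures and Lebesgue measure in $s$.

Write $D(y,s)$ for $D(s)$ with $h=h(y)$. Put $V(y,s)=1$ if $y$ has an urgent index, and $V(y,s)=D_+(y,s)$ otherwise. Without an urgent index, $\|h(y)\|_\infty\le1$. Hence $V\le1$.

Fix which of the steps $0,\dots,k-1$ are short. Discard a run as soon as it stops, departs from this pattern, or violates $\|y^j\|_\infty\le N$ or $t_j\le N^2$. We show by induction that after Step 3 of iteration $j$, the state $(F,y^j,s^{j+1})$ has density at most $c_jV\pi$, where

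$$c_0=3\cdot2^{-\nu}N^2,\qquad c_{j+1}=\begin{cases}(1-\eta)^{-2}c_j&\text{if step $j$ is long,}\\N^4c_j&\text{if step $j$ is short.}\end{cases}$$

The density of $s^0$ is at most $3\cdot2^{-\nu}\pi$. Step 3 either leaves $s$ unchanged or is covered by Lemma 3.1(b). This proves the case $j=0$.

Suppose that step $j$ is long, and leads from $y$ to $y'$. For almost every $s$, the index $i$ is determined by $s$ alone. With the other variables fixed, $y_i\mapsto y_i'$ is affine with slope $-(1-\eta)$, and the new derivative is $g_i'=-(1-\eta)g_i$. The point $y_i'-2g_i'=y_i-\eta g_i$ lies between $y_i$ and $y_i'$, so $h(y')_i=g_i'$. Therefore

$$D_-(y',s)=(1-\eta)D_+(y,s)\le1,$$

and the density after the step is at most $c_j(1-\eta)^{-2}D_-(y',s)\pi(s)$. If $y'$ has an urgent index, Step 3 changes nothing, and the claim follows from $D_-(y',s)\le1$. Otherwise it follows from Lemma 3.1(a).

Suppose that step $j$ is short. Given the old state, the new state of variable $i$ has density at most $\max\{1,2/|g_i|\}$. If $i$ is urgent, then $V=1$ and $|g_i|>1$. If not, then $V=|g_i|\le1$. In both cases $V\max\{1,2/|g_i|\}\le2$. Integrating over the old state of variable $i$ and summing over $i$, we find that the new density is at most $6\nu Nc_j\pi$. By Lemma 3.1(b), the density after Step 3 is at most $6\nu N^3c_jV\pi$. Since $6\nu\le N$, the induction is complete.

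At most $N^{3\nu}$ patterns have at most $3\nu$ short steps. Also $(1-\eta)^{-2N}\le\exp(4\eta N)=\exp(M/4)$, and

$$\int_{K>M}\pi\le\exp(-M/2)\int\exp(-K/2)=\exp(-M/2)\,4^\nu\nu!.$$

Consequently,

$$\Pr(E_k)\le N^{3\nu}\cdot3\cdot2^{-\nu}N^2\cdot N^{12\nu}\cdot(3N)^\nu\,4^\nu\nu!\,\exp(-M/4).$$

The result follows from $6^\nu\nu!\le N^\nu$. □

**Theorem 3.3** *The procedure stays feasible and never increases $f$. Suppose that, in the units of its input, some $z$ with $l\le z\le u$ satisfies*

$$\sum_i|z_i|(w_i^TQw_i)^{1/2}\le R,\qquad f\Big(x+\sum_iz_iw_i\Big)\le f(x)-2\delta.$$

*Then it decreases $f$ by at least $2^{-16}\delta$ with probability at least $6/7$.*

**Proof.** An index selected through (2.2) has $\operatorname{sign}(s_i^{k+1})h_i>0$. Hence $h_i=g_i\ne0$, and a long step is feasible. A step of length $\ell$ decreases $\varphi$ by $\ell|g_i|-\ell^2/2$. This is at least $\eta\ell^2/4$ for both kinds of step, and at least $1/4$ if $i$ is urgent. The first assertion follows.

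If Step 1 decreases $f$ by $\delta$ or more, we are done. Otherwise, in the rescaled variables, there is a feasible $z$ with $\|z\|_1\le R$ and $\varphi(z)\le\varphi(0)-\delta$, where $\delta=8\nu$. Consider a run that *fails*, that is, stops with $\varphi>\varphi(0)-2^{-16}\delta$.

At an iterate $y$ without an urgent index, $h_i\ne g_i$ implies $r_i<2|g_i|$. For such $i$,

$$g_i(y_i-z_i)\le|g_i|r_i\le2|g_i|\min\{|g_i|,r_i\}\le2.$$

By convexity,

$$h(y)^T(y-z)\ge\varphi(y)-\varphi(z)-2\nu\ge\delta/2.\tag{3.1}$$

In particular $h(y)\ne0$, so a failing run takes exactly $N$ steps.

At most $\nu$ of these steps are on urgent indices, since each gains $1/4$. Every other short step adds an index to $F$, and only urgent steps remove one. Thus at most $3\nu$ steps are short. The step lengths $\ell_j$ satisfy $\sum\ell_j^2\le(4/\eta)2^{-16}\delta$. The Cauchy–Schwarz inequality and (2.1) give

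$$\sum_{j<N}\ell_j\le P,\qquad R\le P,\qquad\text{where }P\equiv\frac N{32}\sqrt{\frac\delta M}\le N.\tag{3.2}$$

For $k\le N$, (3.1) and summation by parts give

$$\begin{aligned}\frac\delta2\sum_{j<k}t_j&\le\sum_{j<k}(s^{j+1}-s^j)^T(y^j-z)\\&=-(s^k-s^0)^Tz+\sum_{j<k}(s^k-s^{j+1})^T(y^{j+1}-y^j)\ \le\ 4P\max_{j\le k}K(s^j).\end{aligned}\tag{3.3}$$

Now assume that all $\xi_j\le M$ and that at least $N/2$ of the $\xi_j$ are at least $1/2$. By Hoeffding's inequality, this assumption is false with probability at most $N\exp(-M)+\exp(-N/50)\le(N+1)\exp(-M)$.

Whenever (2.2) is used, convexity of $K$ gives $\xi_j\le|g_i|t_j\le2\ell_jt_j$. At least $N/2-\nu\ge N/4$ such iterations have $\xi_j\ge1/2$. By the Cauchy–Schwarz inequality and (3.2),

$$\sum_{j<N}t_j\ge\frac{(N/4)^2}{4P}.$$

Then (3.3) implies $\max_jK(s^j)\ge\delta N^2/(512P^2)=2M$.

Let $k$ be the first index with $K(s^{k+1})>M$. By (2.2), $K(s^{k+1})\le K(s^k)+\xi_k\le2M$. Applying (3.3) to $k+1$ gives $\sum_{j\le k}t_j\le16PM/\delta\le2NM\le N^2$. Together with (3.2), this shows that $E_k$ occurs. By Lemma 3.2 and (2.1), the probability of failure is at most

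$$(N+1)\exp(-M)+3N^{17\nu+3}\exp(-M/4)\le N^{21\nu}\exp(-M/4)\le\exp(-2)<1/7.\qquad\square$$

The algorithm knows neither $\Delta(x)$ nor $\sigma$. The next lemma shows that drawing operations at random costs little. If $\Delta(x)>\epsilon$, the *level of $x$* is the level $\delta$ with $\delta\le\Delta(x)<2\delta$.

**Lemma 3.4** *Let $T(\delta)=\alpha+\beta/\sqrt\delta$ with $\alpha,\beta>0$. Consider $H$ operations that preserve feasibility and never increase $f$, drawn independently with probabilities inversely proportional to their budgets. Suppose that at every $x$ with $\Delta(x)>\epsilon$, some operation with budget $b$ decreases $f$ in expectation by at least $b\delta/(\rho T(\delta))$, where $\delta$ is the level of $x$. Then the expected total budget spent until $\Delta\le\epsilon$ is $O(H\rho\Lambda T(\epsilon))$.*

**Proof.** Let $Z$ be the sum of the reciprocal budgets. The expected budget of a round is $H/Z$. Define

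$$\chi(v)\equiv\frac{T(\max\{v,\epsilon\})}{\max\{v,\epsilon\}},\qquad\Phi(x)\equiv\int_0^{\Delta(x)}\chi(v)\,dv.$$

Then $0\le\Phi=O(\Lambda T(\epsilon))$. The function $\chi$ is non-increasing, and $\chi(\Delta(x))\ge T(\delta)/(3\delta)$ if $x$ has level $\delta$. The operation in the hypothesis is drawn with probability $1/(bZ)$. So each round that starts with $\Delta>\epsilon$ decreases $\Phi$ by at least $1/(3\rho Z)$ in expectation. The expected number of such rounds is at most $3\rho Z\Phi(x_0)$, and Wald's identity finishes the proof. □

We can now prove the main result.

**Theorem 3.5** *Let $Q$ be positive semidefinite with $Q_{ii}\le1$, and let $x_0\in\Omega$. The algorithm of Section 2 generates a descent decomposition sequence of size two for (1.1). The expected number of iterations until $\Delta\le\epsilon$ is*

$$O\big(\Lambda^6(n+n\sqrt\kappa)\big).$$

*The expected number of evaluations of entries of $Q$ is $O(n)$ times this bound, and $\tilde O(n+n\kappa^{1/4})$ numbers are stored.*

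**Proof.** Every move is along some $w_{ij}$, is feasible, and does not increase $f$. There are $H=O(\Lambda^2)$ operations. We verify the hypothesis of Lemma 3.4 with $T(\delta)=n+n^{3/2}C/\sqrt\delta$ and $\rho=O(\Lambda^3)$. Let $x$ have level $\delta$, and let $S=\sigma/C$.

If $S\le S_\delta$, then $\sigma^2\le n^{3/2}C\sqrt\delta$. By Lemma 2.1, the greedy operation gains at least $\delta/(32T(\delta))$.

If $S>S_\delta$, let $p$ be the least power of two that is at least $\min\{1,\lambda/S\}$. Then $1/n\le p\le1$ and $p\le2\lambda/S\le2\lambda/S_\delta$, so $(\delta,p)$ is one of the operations. By Lemma 2.2, with probability at least $5/7$ the operation is not abandoned and $G$ supports a flow.

Divide this flow by $2np$. By (2.5), we obtain a point of the box given to the procedure, and it represents $x+d/(2np)$. By convexity, its objective value is at most $f(x)-\delta/(2np)=f(x)-2\delta'$. Its weighted norm in Theorem 3.3 is at most

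$$\frac{2\sigma}{2np}=\frac{SC}{np}\le\frac{2\lambda C}{np^2}=R.$$

As $(5/7)(6/7)>1/2$, the expected decrease is at least $2^{-17}\delta'=2^{-19}\delta/(np)$.

It remains to bound the budget $b$. From (2.4) and $p\le2\lambda/S_\delta$,

$$np\big(\nu+R\sqrt{\nu/\delta'}\big)=O\Big(n^3p^2+\frac{\lambda n^{3/2}C}{\sqrt\delta}\Big)=O\Big(\frac{\lambda^2n^{3/2}C}{\sqrt\delta}\Big).$$

The logarithm in (2.3) is $O(\Lambda)$, so $b=O(\Lambda^3T(\delta)/(np))$. This verifies the hypothesis, and $T(\epsilon)=n+n\sqrt\kappa$.

The initial gradient takes at most $n$ columns of $Q$, and each iteration takes two. A graph operation also needs $O(1)$ entries per edge, which its budget covers. It stores $O(1)$ numbers per edge, and $n^2p\le2\lambda n^2/S_\epsilon=2\lambda n\kappa^{1/4}$. □

## 4 Lower Bounds

The next theorem concerns sequences, so it covers randomized selection rules and even rules that know $x^*$.

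**Theorem 4.1** *Let $4\mid n$, $C\ge2$, $\kappa\ge1024$ and $1\le q\le n/4$. There are an instance of (1.1) with $Q_{ii}\le1$ and a point $x_0\in\Omega$ with the following property. If a descent decomposition sequence of size $q$ starts at $x_0$ and has $\Delta(x_k)\le\epsilon$, then*

*(a) $k\ge n\sqrt\kappa/(256q)$;*

*(b) $k\ge n\kappa/(256q)$ if the sequence is exact.*

**Proof.** Choose $a,w\in\{1,-1\}^n$ so that $e,a,w$ are mutually orthogonal. Let $\Pi$ be the orthogonal projection on $\{e,w\}^\perp$, and set

$$Q=\Pi+\frac2C\,\frac{ee^T}n+\frac{32}\kappa\,\frac{ww^T}n,\qquad x^*=\frac C2e,\qquad x_0=\frac C2(e+w).$$

Then $Q$ is positive definite with $Q_{ii}\le1$, so it arises from a linear kernel. Both points are feasible and $Qx^*=e$. Hence $\Delta(x)=\frac12(x-x^*)^TQ(x-x^*)$, and $\Delta(x_0)=4\epsilon$. We have $w^Tx_0=nC/2$, while $\Delta(x_k)\le\epsilon$ implies $|w^Tx_k|\le nC/4$. Therefore

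$$\|x_k-x_0\|_1\ge nC/4.\tag{4.1}$$

The span of $e$ and $w$ is also spanned by the indicators of two disjoint sets of size $n/2$. By the Cauchy–Schwarz inequality, every $d$ with at most $n/4$ nonzero components satisfies

$$d^TQd\ge\|\Pi d\|_2^2\ge\|d\|_2^2/2.\tag{4.2}$$

For (a), all iterates satisfy $\|\Pi x_j\|_2^2\le2\Delta(x_j)\le8\epsilon$. Let $b=\lfloor n/(4q)\rfloor\ge n/(8q)$. The difference $d$ of two iterates at most $b$ steps apart satisfies (4.2). Thus $\|d\|_2^2\le64\epsilon$ and $\|d\|_1\le4\sqrt{n\epsilon}$. By (4.1), $\lceil k/b\rceil\ge\sqrt\kappa/16\ge2$. It follows that $k\ge b\sqrt\kappa/32\ge n\sqrt\kappa/(256q)$.

For (b), let $d_j=x_{j+1}-x_j$. Exactness gives $\nabla f(x_{j+1})^Td_j\le0$, so

$$f(x_j)-f(x_{j+1})\ge\tfrac12d_j^TQd_j\ge\|d_j\|_2^2/4.$$

Hence $\sum_j\|d_j\|_2^2\le16\epsilon$. By (4.1), $nC/4\le\sum_{j<k}\|d_j\|_1\le\sqrt{16qk\epsilon}$, which proves (b). □

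Merging $\lfloor q/2\rfloor$ consecutive iterations of our algorithm into one shows that (a) is sharp, up to powers of $\Lambda$, for every $2\le q\le n/4$.

The gap also appears from the customary start $x_0=0$. Take $Q=\Pi=I-ee^T/n$, balanced labels, $C\ge512$ and $\epsilon=nC/2$. Then $f(x^*)=-nC$ and $\kappa=2C$. Inequalities (4.1) and (4.2) still hold, as do $\Delta(x_0)\le4\epsilon$ and $\|\Pi x\|_2^2\le2\Delta(x)$, so the proof applies. With $q=2$, reaching half the optimal value takes at least $nC/256$ exact iterations, whereas our algorithm needs $\tilde O(n\sqrt C)$ in expectation. Growth of the iteration count with $C$ was studied for linear SVM by Kao et al. [2004].

## 5 Other Formulations of SVM

Some formulations have no equality constraint, and others have several. In this section let

$$\Omega\equiv\{x\mid Ax=b,\ 0\le x_i\le C,\ i=1,\dots,n\}\ne\emptyset,\tag{5.1}$$

where $A$ has $m\ge0$ rows, and keep $f$ as in (1.1). A *circuit* is a nonzero vector of $\ker A$ with minimal support. It has at most $m+1$ nonzero components, and its support determines it up to scale. Every $d\in\ker A$ is a sum of circuits whose nonzero components have the same signs as the corresponding components of $d$ [Rockafellar, 1969].

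**Theorem 5.1** *Fix $m$, and let $Q$ be positive semidefinite with $Q_{ii}\le1$. From any point of (5.1), a randomized descent decomposition method of size $m+1$ reaches $\Delta\le\epsilon$ in*

$$O\big(\Lambda^3(n^{2m+1}+n^{m+1}\sqrt\kappa)\big)$$

*expected iterations. The constant depends only on $m$.*

**Proof.** Choose one circuit $w$ with $\|w\|_1=1$ for each possible support. Then $w^TQw\le1$, and each index lies in at most $n^m$ supports. For each level $\delta$, define an operation that runs the procedure with all these directions, the intervals $J(x,w)/n^m$, and

$$\nu=n^{m+1},\qquad R=n^{1-m}C,\qquad\delta'=\delta/(2n^m).$$

The input is valid for the same reason as in Section 2.

Let $x$ have level $\delta$, and write $x^*-x=\sum_wz_ww$ with agreeing signs as above. Then $z_w\in J(x,w)$ and $\sum|z_w|\le nC$. So $z/n^m$ satisfies the hypothesis of Theorem 3.3, whose proof does not use the form of $\Omega$. The expected decrease is at least $2^{-18}\delta/n^m$. By (2.3), the budget is $O(\Lambda T(\delta)/n^m)$, where $T(\delta)=n^{2m+1}+n^{m+3/2}C/\sqrt\delta$. Apply Lemma 3.4 with $H=O(\Lambda)$ and $\rho=O(\Lambda)$. □

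For the bound-constrained formulation, $m=0$, this gives $\tilde O(n+n\sqrt\kappa)$ single-variable iterations with $\tilde O(n)$ storage. The proof of Theorem 4.1 remains valid without the equality constraint, so this bound is sharp in the same range. For $m=1$, Theorem 3.5 is better by a factor $n$ in the leading term, which is the gain from the random graphs.

## 6 Conclusion

In the range covered by Theorem 4.1, the worst-case complexity of two-variable descent methods for (1.1) is $n\sqrt\kappa$, and it becomes $n\kappa$ if the subproblems must be solved exactly. Both statements hold up to logarithmic factors. Our constants are large, and we make no claim about numerical performance. It remains open whether the optimal bound for (1.1) can be attained deterministically, with linear storage, or for general smooth convex objectives. We also do not know the best power of $n$ in Theorem 5.1 when $m\ge2$.
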